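\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\bar\mu}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Distinct and repeated characteristic roots of the $GI^{X}/Geo^{Y}/1$ queue with constant batch size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Gupta, Barbhuiya and Maity \cite{GBM} write the pre-arrival distribution of the discrete-time $GI^X/Geo^Y/1$ queue as a linear combination of geometric sequences. This is possible exactly when the characteristic roots inside the unit circle are distinct. We ask when the batch size alone guarantees distinctness. Consider a stable queue in which every arriving batch has size $b$ and the service probability per slot is $\mu$. If $\mu\le 1/2$ and $b\le 10-6\mu$, we prove that the roots are distinct for all inter-arrival and serving capacity distributions, and that they are given by an explicit series. For every $b\ge10$ and every $\mu$, we construct a queue with unit capacity and a repeated root. Thus for $\mu\le1/6$ distinctness is guaranteed if and only if $b\le9$. The same threshold holds in continuous time, and in particular for the $GI/E_b/1$ queue. For that queue the largest possible multiplicity of a root lies between $b/10-O(1)$ and $b/9.8+O(\log b)$.

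\section{Introduction}

Queues with batch renewal input and random serving capacity were solved by difference equations by Barbhuiya and Gupta, in continuous time \cite{BGc} and for the discrete-time late arrival system \cite{BGd}. Gupta, Barbhuiya and Maity \cite{GBM} treated the early arrival system (EAS) and recovered the continuous-time results as a limit. Their pre-arrival distribution is
\begin{equation}\label{geo}
p_n^-=\frac1\lambda\sum_{j=1}^b c_jr_j^n,\qquad n\ge0,
\end{equation}
where $b$ is the largest batch size and $r_1,\dots,r_b$ are the roots of a characteristic equation inside the unit circle. Formula (\ref{geo}) takes for granted that these roots are distinct.

Distinctness has been studied mainly for the $GI/E_b/1$ queue, which corresponds to continuous time, batches of constant size $b$ and unit capacity. Chaudhry, Harris and Marchal \cite{CHM} and Adan and Zhao \cite{AZ} give conditions on the inter-arrival distribution under which the roots are distinct and easy to compute. Luh and Liu \cite{LL} treat Erlang inter-arrival times. For the related equation of the bulk service queue, Janssen and van Leeuwaarden \cite{JvL} represent the roots by a series, assuming that a certain level curve is a Jordan curve enclosing no zero of the generating function. These results place a condition on the input distribution. We ask instead for which constant batch sizes no condition is needed, and how large a multiplicity can occur otherwise. To our knowledge neither question has been answered, even for $GI/E_b/1$.

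For stable queues with constant batch size $b$ we prove the following.
\begin{itemize}
\item[(i)] If $\mu\le1/2$ and $b\le10-6\mu$, the roots are distinct for all inter-arrival and capacity distributions, and a series of the type in \cite{JvL} converges to them (Theorem \ref{simple}).
\item[(ii)] For every $\mu\in(0,1)$, a repeated root is possible whenever $b\ge10$, and a root of multiplicity at least $m$ is possible whenever $b\ge10m+7$ (Theorems \ref{double} and \ref{high}).
\item[(iii)] In continuous time the roots are always distinct if and only if $b\le9$ (Theorem \ref{cont}). With unit capacity, the largest multiplicity is between $b/10-O(1)$ and $b/9.8+O(\log b)$ (Theorem \ref{mult}).
\end{itemize}
The main tool is a Schwarz lemma which shows that a Laplace transform stays small on the whole vertical half-line above a zero. It rests on the classical inequality $|L(w)|\le L(\Re w)$, whose consequences for the zeros of polynomials are studied in \cite{BE,EF}.

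Section \ref{model} describes the model and Section \ref{analysis} proves the discrete-time results. Section \ref{special} treats special cases and shows why the batch size is taken to be constant. Section \ref{ct} deals with continuous time. Examples and a conclusion follow in Sections \ref{num} and \ref{concl}.

\section{Model description}\label{model}

We use the notation of \cite{GBM} and the dynamics expressed by its governing equations. Inter-arrival times are independent copies of a positive integer random variable $A$, with probability generating function (pgf) $A(z)$ and mean $1/\lambda$. An arriving batch has size $X$, with $P(X=j)=g_j$ for $1\le j\le b$, $g_b>0$, pgf $G(z)$ and mean $\overline g$. Batches arrive at the start of a slot. At the end of each slot, with probability $\mu\in(0,1)$, the server removes $Y$ customers, or all customers if fewer are present. The capacity $Y\ge1$ has pgf $Y(s)$ and mean $\overline y$, and may be unbounded. All these variables are independent and have finite means. We always assume stability, $\rho=\lambda\overline g/(\mu\overline y)<1$.

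Write $\mb=1-\mu$. The total capacity $S$ offered between two arrivals has pgf
\[
K(s)=A(\mb+\mu Y(s)).
\]
The characteristic equation is $s^b=K(s)\sum_{j=1}^bg_js^{b-j}$. By a \emph{root} we mean a solution with $|s|<1$. For constant batch size ($g_b=1$) the equation is
\begin{equation}\label{ce}
s^b=K(s).
\end{equation}
\emph{Unit capacity} means $Y(s)=s$.

\section{Analysis of the model}\label{analysis}

\subsection{The roots and the pre-arrival distribution}\label{wh}

We first recall some classical facts. The system content at pre-arrival epochs satisfies Lindley's recursion with step $X-S$. Its stationary distribution $(p_n^-)$ is therefore that of the maximum of the random walk with this step. Let $H(z)=\sum_{j=1}^bh_jz^j$, with $H(1)<1$, be the generating function of the first strict ascending ladder height. Let $H_-$ be the pgf of the absolute value of the first weak descending ladder height. The maximum has pgf $(1-H(1))/(1-H(z))$, and the Wiener--Hopf factorization states that $1-G(z)K(1/z)=(1-H(z))(1-H_-(1/z))$ for $|z|=1$ \cite[Chs.~XII, XVIII]{Fe}. Putting $s=1/z$ gives
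\begin{equation}\label{fac}
s^b-K(s)\sum_{j=1}^bg_js^{b-j}=P(s)(1-H_-(s)),\qquad P(s)=s^b-\sum_{j=1}^bh_js^{b-j},
\end{equation}
first for $|s|=1$ and then for $|s|\le1$.

Since $H_-(s)\ne1$ for $|s|<1$, the roots are the $b$ zeros of $P$, with the same multiplicities. None is zero, because $K(0)g_b>0$. Since $h_j\ge0$, there is exactly one positive root $r$. It is simple, and $|r_j|\le r$ for all $j$. Moreover,
\begin{equation}\label{prod}
\sum_{n\ge0}p_n^-z^n=\prod_{j=1}^b\frac{1-r_j}{1-r_jz}.
\end{equation}
If the roots are distinct, (\ref{geo}) holds with $c_j=\lambda r_j^{b-1}\prod_k(1-r_k)/\prod_{k\ne j}(r_j-r_k)$. A root $r_j$ of multiplicity $m$ gives (\ref{prod}) a pole of order $m$, and hence gives $p_n^-$ a nonzero term in $n^{m-1}r_j^n$. So \emph{a representation (\ref{geo}) exists if and only if the roots are distinct}.

In the rest of this section the batch size is constant. By (\ref{fac}),
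\begin{equation}\label{gap}
K(R)<R^b\qquad\text{for } r<R<1.
\end{equation}

\subsection{A Schwarz lemma for Laplace transforms}

For $\kappa>0$ define
\[
M(\kappa)=\Big(1+\max\{1+2/\pi,\;2e\kappa\}^2\sinh^2\pi\kappa\Big)^{1/2}.
\]

\begin{lemma}\label{schwarz}
Let $L(w)=Ee^{-wT}$ for a random variable $T\ge0$. Suppose that $L$ has a zero of order at least $m\ge1$ at $x+iy_1$, where $x,y_1>0$. Then
\[
|L(x+iy)|\le M(x/y)^{-m}\qquad\text{for all } y\ge y_1 .
\]
\end{lemma}

\begin{proof}
Rescale $T$ so that $y_1=\pi$. On the half-strip $\Sigma=\{\Re w\ge0,\ |\Im w|\le2\pi\}$ consider
\[
B(w)=\frac{\cosh((w-x)/2)}{\cosh((w+x)/2)}.
\]
This function has period $2\pi i$, has modulus one on the imaginary axis, and tends to $e^{-x}$ as $\Re w\to\infty$. Its only zeros in $\Sigma$ are simple zeros at $x\pm i\pi$, and $L$ vanishes to order at least $m$ at both. So for $\epsilon>0$ the function $F(w)=e^{-\epsilon w}L(w)/B(w)^m$ is continuous on $\Sigma$, holomorphic inside, and tends to zero at infinity.

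We have $|F|\le1$ on the left side of $\Sigma$, and $|F(t\pm2\pi i)|\le F(t)$ for $t>0$. If the maximum of $|F|$ exceeded one, it would therefore be attained at an interior point. Then $F$ would be a nonzero constant, which is impossible. Letting $\epsilon\to0$ gives $|L|\le|B|^m$ on $\Sigma$.

Let $y=\pi+v$ with $v>0$. If $v\le\pi$, then $|B(x+iy)|^{-2}=1+\sinh^2x/\sin^2(v/2)$. If $v>\pi$, we use $|L(x+iy)|\le L(x)\le B(x)^m=(\cosh x)^{-m}$. In both cases
\[
|L(x+iy)|\le(1+a^{-2}\sinh^2x)^{-m/2},\qquad a=\min\{1,v/2\}.
\]
With $\kappa=x/y$ we have $x=\kappa(\pi+v)$, and hence
\[
\sinh x\ge(1+v/\pi)\sinh\pi\kappa,\qquad
\sinh x\ge e^{\kappa v}\sinh\pi\kappa\ge e\kappa v\sinh\pi\kappa .
\]
The lemma follows because $1\ge a$ and $v\ge2a$.
\end{proof}

\begin{lemma}\label{numer}
For $(\beta,d)=(7,2)$, $(8,3/2)$, $(9,6/5)$ and $(9.8,1)$, and for all $\kappa>0$,
\[
M(\kappa)>(1+d\kappa^2)^{\beta/2}.
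\]
\end{lemma}

\begin{proof}
Let $\kappa_0=10^{-1/2}$. In all four cases $(1+d\kappa_0^2)^\beta<3.6$. For $\kappa\le\kappa_0$, convexity in $\kappa^2$ gives
\[
(1+d\kappa^2)^\beta\le1+26\kappa^2<1+(\pi+2)^2\kappa^2\le M(\kappa)^2 .
\]
For $\kappa\ge\kappa_0$ we use $M(\kappa)>2e\kappa\sinh\pi\kappa$. It suffices to show that
\begin{equation}\label{chi}
\chi(\kappa):=\tfrac\beta2\log(1+d\kappa^2)-\log\kappa-\pi\kappa\le1+\log(1-e^{-2\pi\kappa}).
\end{equation}
The right side exceeds $0.85$ for $\kappa\ge\kappa_0$, and exceeds $0.998$ for $\kappa\ge1$. The sign of $\chi'$ is opposite to that of
\[
c(\kappa)=\pi d\kappa^3-(\beta-1)d\kappa^2+\pi\kappa+1,
\]
which has at most two positive zeros by Descartes' rule. Table \ref{tab} gives $k_1<k_2$ with $c(k_1)<0<c(k_2)$. Thus $\chi$ decreases, increases and decreases again, and its only local maximum lies in $[k_1,k_2]$. The value there is at most
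\[
\chi^*=\tfrac\beta2\log(1+dk_2^2)-\log k_1-\pi k_1<0.99 .
\]
Also $\chi(\kappa_0)<\log6-\pi\kappa_0<0.8$ and $\chi(1)<0.8$. Hence $\chi<0.8$ on $[\kappa_0,1]$ and $\chi<0.99$ on $[1,\infty)$, which proves (\ref{chi}).
\end{proof}

\begin{table}[ht]
\centering
\caption{Values used in Lemma \ref{numer}, rounded to three decimals}\label{tab}
\begin{tabular}{ccccccc}
\toprule
$\beta$&$d$&$k_1$&$k_2$&$c(k_1)$&$c(k_2)$&$\chi^*$\\
\midrule
7&2&1.50&1.51&$-0.082$&0.015&0.887\\
8&3/2&1.78&1.79&$-0.099$&0.008&0.867\\
9&6/5&2.08&2.09&$-0.074$&0.049&0.974\\
9.8&1&2.30&2.31&$-0.103$&0.024&0.988\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Distinct roots for small batches}

\begin{theorem}\label{simple}
Consider a stable queue with constant batch size $b$, where $\mu\le1/2$ and $b\le10-6\mu$. For all inter-arrival and capacity distributions, the $b$ roots are distinct. They are given by
\begin{equation}\label{series}
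r_j=\sum_{l\ge1}\psi_l\,e^{2\pi ijl/b}\quad(1\le j\le b),\qquad
\psi_l=\frac1{l!}\,\frac{d^{l-1}}{ds^{l-1}}K(s)^{l/b}\Big|_{s=0},
\end{equation}
where the powers are positive at $s=0$. The series converges geometrically.
\end{theorem}

\begin{proof}
For $|s|<1$ we have $|Y(s)|\le|s|$, so $\mb+\mu Y(s)$ has positive real part and modulus less than one. Hence
\[
K(s)=L(w(s)),\qquad L(w)=A(e^{-w}),\qquad w(s)=-\log(\mb+\mu Y(s)),
\]
where $\Re w(s)>0$ and $|\Im w(s)|<\pi/2$. The function $L$ has no zero on the positive axis. From each of its zeros in $\Re w>0$, draw the closed vertical half-line leading away from the real axis. Let $\mathcal E$ be the union of these half-lines.

\emph{Step 1.} We show that
\begin{equation}\label{cut}
|K(s)|<|s|^b\qquad\text{whenever } |s|<1 \text{ and } w(s)\in\mathcal E .
\end{equation}
Take $(\beta,d)=(9,6/5)$, $(8,3/2)$ or $(7,2)$ according as $\mu$ lies in $(0,\frac16]$, $(\frac16,\frac13]$ or $(\frac13,\frac12]$. Then $b\le\beta$, $1/\mb\le d$ and $\epsilon:=\mu/\mb\le d-1\le1$. Put $\sigma=Y(s)$ and $w=w(s)=x+iy$. By symmetry we may assume $y>0$, and we put $\kappa=x/y$. Lemma \ref{schwarz}, applied to $T=A-1$, gives $|L(w)|\le e^{-x}/M(\kappa)$. Since $|\sigma|^\beta\le|s|^b$, it is enough to prove
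\begin{equation}\label{goal}
|\sigma|^{-\beta}<e^xM(\kappa).
\end{equation}

Suppose first that $x>10/7$. Then $1-2\mu<e^{-x}<1/4$, so $\mu>1/3$ and $\beta=7$. Also $|\sigma|\ge(\mb-e^{-x})/\mu>1/2$ and $\kappa>2x/\pi>0.9$. Thus $e^xM(\kappa)>4\cdot40>2^7$, and (\ref{goal}) holds.

Now let $x\le10/7$. We have
\begin{align*}
\mu^2|\sigma|^2&=(e^{-x}-\mb)^2+4\mb e^{-x}\sin^2(y/2),\\
\mu&=(e^{-x}-\mb)+2e^{-x/2}\sinh(x/2).
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\sigma|^{-2}\le1+d\,\frac{\sinh^2(x/2)}{\sin^2(y/2)}.
\end{equation}
From $|\sigma|<1$ and $\mu\le1/2$ we also get
\[
2\mb e^{-x}(1-\cos y)<(1-e^{-x})(e^{-x}-1+2\mu)\le2\mu e^{-x}(1-e^{-x}).
\]
Therefore $\cos y\ge1-\epsilon+\epsilon e^{-x}\ge e^{-\epsilon x}$. We now use the elementary inequalities $\sinh t\le te^{t^2/6}$ for $t>0$, and $t/\sin t\le(\cos t)^{-1/3}\le(\cos2t)^{-1/12}$ for $0<t<\pi/4$. They give
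\[
\frac{\sinh(x/2)}{\sin(y/2)}\le\kappa\,e^{x(x+2\epsilon)/24}\le\kappa\,e^{x/\beta},
\]
because $\beta(10/7+2(d-1))\le24$ in all three cases. By (\ref{cs}), $|\sigma|^{-\beta}\le e^x(1+d\kappa^2)^{\beta/2}$, and Lemma \ref{numer} yields (\ref{goal}).

\emph{Step 2.} Only finitely many of the half-lines meet a given compact subset of $\{\Re w>0\}$, so $\{\Re w>0\}\setminus\mathcal E$ is open. With each point, this set contains the vertical segment joining the point to the real axis. It is therefore simply connected, and $L$ has a holomorphic logarithm on it which is real on the positive axis.

Fix $R\in(r,1)$. By (\ref{gap}), (\ref{cut}) and compactness, there is $\vartheta\in(0,1)$ such that $|K(s)|<\vartheta|s|^b$ on $\{|s|=R\}\cup\{|s|\le R:w(s)\in\mathcal E\}$. Define
\[
\Omega=\{|s|<R:|K(s)|>\vartheta|s|^b\},\qquad
\varphi(s)=s\exp\{-b^{-1}\log L(w(s))\}.
\]
Then $0\in\Omega$, the function $\varphi$ is holomorphic on $\Omega$, and $\varphi(s)^b=s^b/K(s)$. We have $|\varphi|<\vartheta^{-1/b}$ in $\Omega$, and $|\varphi|\to\vartheta^{-1/b}$ at every boundary point. So $\varphi$ is a proper map from $\Omega$ to the disc of radius $\vartheta^{-1/b}>1$, and it takes all values in that disc equally often, counted with multiplicity. It takes the value zero exactly once. Hence it is a conformal bijection.

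The points $\varphi^{-1}(e^{2\pi ij/b})$ are thus $b$ distinct solutions of (\ref{ce}). By Lagrange inversion the Taylor coefficients of $\varphi^{-1}$ are the $\psi_l$, and its radius of convergence exceeds one.
\end{proof}

Splitting (\ref{ce}) into $b$ equations by a $b$th root of $K$, and then inverting, is the device of \cite{CHM,AZ,JvL}. The new point is (\ref{cut}), which shows that this root of $K$ exists where it is needed for every input.

\subsection{Repeated roots for batches of size ten or more}

In this subsection and the next, the capacity is one and $z=\mb+\mu s$. It is enough to construct a defective inter-arrival distribution.

\begin{lemma}\label{fill}
Let $A_0$ be a power series with nonnegative coefficients, $A_0(0)=0$, $A_0(1)<1$ and $A_0'(1)<\infty$. Suppose that $A_0(z)-s^b$ vanishes to order at least $m$ at $s_0$, where $|s_0|<1$ and $z_0=\mb+\mu s_0\notin[0,\infty)$. Then $s_0$ is a root of multiplicity at least $m$ for some stable queue. If $A_0$ is a polynomial, the inter-arrival times can be taken to be bounded.
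\end{lemma}

\begin{proof}
Choose $k\ge1$ with $\Re z_0^k\le0$. The polynomial $W(z)=z^{2k}-2(\Re z_0^k)z^k+|z_0|^{2k}$ has nonnegative coefficients and vanishes at $z_0$. Take
\[
A(z)=A_0(z)+(1-A_0(1))\,z^{l}\,\big(W(z)/W(1)\big)^m,
\]
with $l\ge1$ large enough that $\rho<1$.
\end{proof}

\begin{theorem}\label{double}
For every $b\ge10$ and every $\mu\in(0,1)$ there is a stable queue with constant batch size $b$, unit capacity and bounded inter-arrival times which has a repeated non-real root.
\end{theorem}

\begin{proof}
Put $N=b-1\ge9$, $n=\lfloor b/\mu\rfloor\ge b$ and $t=(n-1)\mu>b-2\mu$. We look for $A_0(z)=pz+qz^n$. In terms of $\tau=\mu s/z$ we have $z=\mb/(1-\tau)$ and $s=\tau z/\mu$. The two equations for a double zero of $A_0(z)-s^b$ at $s$ become
\begin{equation}\label{pq}
p=\frac{s^N(n\tau-b)}{t},\qquad q=\frac{s^N(b-\tau)}{t\,z^{n-1}}.
\end{equation}
We choose $\tau$ so that $p$ and $q$ are positive, and then show that $p+q<1$.

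\emph{Step 1.} Let $U=3.58$. For $\pi\le u\le U$ and $0\le\gamma\le u/(n-1)$ put
\[
\theta=\frac{2\pi+u}N,\qquad\tau=\frac{\sin\gamma}{\sin\theta}\,e^{i(\theta-\gamma)},\qquad\text{so that}\quad
1-\tau=\frac{\sin(\theta-\gamma)}{\sin\theta}\,e^{-i\gamma}.
\]
Here $\gamma<\theta<1.1$. For $\gamma>0$ we have $\arg z=\gamma$ and $\arg s=\theta$. The angles $\delta_1=-\arg(b-\tau)$ and $\delta_2=-\arg(b-n\tau)$ are continuous functions of $(u,\gamma)$ with values in $[0,\pi)$. By (\ref{pq}), $p$ and $q$ are positive if
\[
F_1:=(n-1)\gamma+\delta_1-u=0,\qquad F_2:=u-\pi-\delta_2=0 .
\]
Clearly $F_1<0$ for $\gamma=0$, $F_1\ge0$ for $\gamma=u/(n-1)$, and $F_2\le0$ for $u=\pi$.

To treat the side $u=U$, put $\Theta=(2\pi+U)/N$ and $\delta=U-\pi$. Since $\cot\Theta\le1/\Theta-\Theta/3$,
\begin{equation}\label{xi}
\xi:=U\cot\Theta\le0.363N-11.7/N .
\end{equation}
We have $\Theta+\delta<\pi/2$, $U\cot\delta<7.64$ and $n\gamma\le U+\gamma$. Also $(1+\gamma/U)\cos\gamma\le e^{\gamma/U-\gamma^2/2}\le e^{1/(2U^2)}<1.04$. Hence, for $u=U$,
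\begin{align*}
n(\Re\tau+\cot\delta\,\Im\tau)&=\frac{n\sin\gamma\,\sin(\Theta+\delta-\gamma)}{\sin\Theta\sin\delta}
\le(U+\gamma)\cos\gamma\,(\cot\delta+\cot\Theta)\\
&\le1.04\,(7.64+0.363N-11.7/N)<N+1 .
\end{align*}
The last inequality holds at $N=9$, and its left side has derivative less than one for $N\ge9$. It follows that $\delta_2<\delta$, that is, $F_2>0$ for $u=U$.

The parameter region is a rectangle in the coordinates $(u,\gamma/u)$. By the Poincar\'e--Miranda theorem, these signs on opposite sides force a common zero of $F_1$ and $F_2$. We fix one. It has $\gamma>0$.

\emph{Step 2.} Write $(n-1)\gamma=\alpha N\theta$, so that $0<\alpha\le\alpha_0:=U/(2\pi+U)$. Put $\eta=(n-b)/(n-1)\in[0,1]$. By (\ref{pq}),
\[
q=\Big(\frac{|\tau|}\mu\Big)^N\Big(\frac{|1-\tau|}{\mb}\Big)^{n-b}\frac{|b-\tau|}t .
\]
Now $|\tau|\le\gamma/\sin\theta$ and $|b-\tau|\le N+|1-\tau|\le b$. Concavity of $\log\sin$ gives $\log|1-\tau|\le-\gamma\cot\theta$. Therefore
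\[
\log q\le N\Big(\log\frac{N\alpha\theta}{\sin\theta}-\eta\,\alpha\theta\cot\theta\Big)+\log b-b\log t-(n-b)\log\mb .
\]
The first term increases with $\alpha$ and with $\theta$, so we may replace them by $\alpha_0$ and $\Theta$. We also have
\[
1-\eta=\frac{N\mu}t\le\frac{9\mu}8,\qquad
b\log\frac bt\le\frac{2\mu b}{b-2\mu}\le\frac{5\mu}2,
\]
and $-(n-b)\log\mb\le-b(\mb/\mu)\log\mb\le b(1-\mu/2)$. Combining these bounds gives
\begin{equation}\label{logq}
\log q\le N\Phi(\Theta)+\Big[1-N\log\Big(1+\frac1N\Big)\Big]+\mu\Big[\frac{9\xi}8+\frac52-\frac b2\Big],
\end{equation}
where
\[
\Phi(\Theta)=\log\frac{\alpha_0\Theta}{\sin\Theta}+1-\alpha_0\Theta\cot\Theta .
\]
The function $\Phi$ is increasing, and $\Theta$ is largest when $N=9$. In that case $\alpha_0\Theta/\sin\Theta=0.44727\ldots$ and $\alpha_0\Theta\cot\Theta=0.2045\ldots$, so $\Phi(\Theta)<-0.009$. The first bracket in (\ref{logq}) is at most $1/(2N)<0.056$. By (\ref{xi}), the second is at most $2-0.09N-13/N<0$. Hence $\log q<-0.025$ and $q<0.976$.

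Finally, $|\tau|/\mu\le(N/t)\,\alpha_0\Theta/\sin\Theta<0.504$. This gives $|z|\le1$ and $|s|<0.504$, and then
\[
p\le0.504^9\cdot\frac{1.504\,b}{b-2}<0.004 .
\]
Thus $p+q<0.98$, and Lemma \ref{fill} applies.
\end{proof}

\subsection{Roots of higher multiplicity}

\begin{theorem}\label{high}
Let $m\ge1$, $b\ge10m+7$ and $\mu\in(0,1)$. There is a stable queue with constant batch size $b$ and unit capacity for which $s_0=(1.7+i\pi)/10$ is a root of multiplicity at least $m$.
\end{theorem}

\begin{proof}
Put $\zeta=e^{5s-0.85}$ and $\omega=1+\zeta^2$. Then $\omega$ is a local coordinate at $s_0$, with
\[
s=s_0+\tfrac1{10}\log(1-\omega),\qquad\zeta=i\sqrt{1-\omega}.
\]
Let $|\omega|\le0.4$. For $0\le t\le1$, the number $-\omega/(1-t\omega)$ lies in the disc with diameter $[-0.4/(1-0.4t),\,0.4/(1+0.4t)]$. Integrating over $t$ shows that $\log(1-\omega)$ lies in the disc with diameter $[\log0.6,\log1.4]$. Hence $\Re s>0$ and
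\[
|s|\le\tfrac1{10}\Big(\big|1.7+\tfrac12\log0.84+i\pi\big|+\tfrac12\log\tfrac73\Big)<0.3956 .
\]
Moreover $|z|^2\ge\mb^2+\mu^2|s|^2\ge|s|^2/2$. So $f=s^b/z=\sum_jf_j\omega^j$ is bounded on $|\omega|\le0.4$ by $C=\sqrt2\,(0.3956)^{b-1}$.

Define real numbers $u_j=\Re f_j$ and $v_j$, the latter by $\sum_jv_j\omega^j=(1-\omega)^{-1/2}\sum_j(\Im f_j)\omega^j$. Then $f=\sum_j(u_j+v_j\zeta)\omega^j$. Cauchy's estimate gives $|u_j|,|v_j|\le C(0.4)^{-j}(0.6)^{-1/2}$. Consequently $\sum_{j<m}|u_j|$ and $\sum_{j<m}|v_j|$ are both at most $D=C(0.4)^{-m}$. Set
\[
\Pi=\sum_{j<m}(u_j+v_j\zeta)(1+\zeta^2)^j+D(1+\zeta)(1+\zeta^2)^m .
\]
This polynomial in $\zeta$ has nonnegative coefficients, because $\binom jk\le\binom mk$ for $j<m$. Since $\zeta=e^{4.15}e^{-5(1-z)/\mu}$, the function $A_0=z\Pi$ is an entire function of $z$ with nonnegative coefficients and no constant term. Also $A_0(z)-s^b=z(\Pi-f)=O(\omega^m)$ at $s_0$. Finally,
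\[
A_0(1)\le2D(1+e^{4.15})(1+e^{8.3})^m\le183\,(0.3956)^{b-1}\,10063^m<1,
\]
because $10063\,(0.3956)^{10}<1$ and $183\,(0.3956)^6<1$. Now apply Lemma \ref{fill}.
\end{proof}

\section{Special Cases}\label{special}

\begin{itemize}
\item \emph{Small service probability.} Let $\mu\le1/6$ and let the batch size be constant. By Theorems \ref{simple} and \ref{double}, a representation (\ref{geo}) exists for every stable queue with these values of $b$ and $\mu$ if and only if $b\le9$.

\item \emph{Batches of size at most two.} For $b\le2$ the roots are always distinct, since the zeros of $s^2-h_1s-h_2$ have opposite signs.

\item \emph{Constant batch size three.} Here a repeated root is possible if and only if $\mu>3/4$. By Section \ref{wh} and conjugate symmetry, a repeated root must be negative, say $s=-t$ with $0<t<1$. With $z=\mb+\mu Y(-t)$ we have $A(z)=-t^3$, so $z<0$. If $\mu\le3/4$, then
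\[
t^3=|A(z)|\le|z|\le\mu t-\mb\le(3t-1)/4\le t^3,
\]
where the last step is $(t+1)(2t-1)^2\ge0$. Equality throughout forces $A\equiv1$ and $Y\equiv1$ as random variables, and then the queue is unstable. If $\mu>3/4$, take unit capacity and $A_0(z)=27\mb^2z/(4\mu^3)$. Then $A_0(1)<1$, and $A_0(z)-s^3$ has a double zero at $s_0=-3\mb/(2\mu)$, where $z_0=-\mb/2$. Lemma \ref{fill} applies.

\item \emph{Random batch size.} Theorem \ref{simple} fails without constant batch size, even for $b=3$ and Bernoulli arrivals. Take $\lambda=43/243$, $\mu=1/2$, unit capacity and $G(z)=(26z+16z^2+z^3)/43$. Then $\rho=122/243$, and the characteristic equation reduces to $(1-s)(2s-1)(10s+1)^2=0$.
\end{itemize}

\section{Results for the continuous-time $GI^X/M^Y/1$ queue}\label{ct}

Let the inter-arrival time $\widehat A>0$ have finite mean and Laplace transform $A^*$, and choose the time unit so that the service rate is one. Then $K(s)=A^*(1-Y(s))$, as in \cite{BGc,GBM}, and Section \ref{wh} applies without change. With constant batch size $b$ and unit capacity, the system content counts the service phases in a $GI/E_b/1$ queue.

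\begin{theorem}\label{cont}
Consider stable continuous-time queues with constant batch size $b$.
\begin{itemize}
\item[(a)] If $b\le9$, the roots are distinct and are given by (\ref{series}), for all inter-arrival and capacity distributions.
\item[(b)] If $b\ge10$, some queue with unit capacity has a repeated root. If $b\ge10m+7$, some such queue has a root of multiplicity at least $m$. In both cases $\widehat A$ can be chosen to take finitely many values.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $L=A^*$ and $w(s)=1-Y(s)$ in the proof of Theorem \ref{simple}. For $w=x+iy$ and $\kappa=x/|y|$, the Cauchy--Schwarz inequality applied to $1=(1-x)+\kappa|y|$ gives
\begin{equation}\label{dist}
|1-w|\ge(1+\kappa^2)^{-1/2}.
\end{equation}
If $w(s)\in\mathcal E$, Lemmas \ref{schwarz} and \ref{numer} now give $|K(s)|<(1+\kappa^2)^{-4.9}\le|Y(s)|^{9.8}\le|s|^b$. This is (\ref{cut}), and Step 2 is unchanged.

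(b) We first find a finitely supported measure $\nu\ge0$ on $[0,\infty)$, of mass less than one, such that $\int e^{-t(1-s)}\nu(dt)-s^b$ has a zero of the required order $m$ at a non-real $s_0$ with $|s_0|<1$.

For $b\ge10$ and $m=2$, let $\mu\to0$ in the proof of Theorem \ref{double}, along a sequence on which $p$, $q$ and the root converge. Then $pz+qz^n\to p+qe^{-b(1-s)}$ locally uniformly in $s$, with $p+q\le0.98$ and $|s_0|\le0.504$. Since $\delta_1\to0$, we have $b\Im s_0=\lim(n-1)\gamma\ge\pi$, so $s_0$ is not real. For $b\ge10m+7$, repeat the proof of Theorem \ref{high} with $f=s^b$. The function $\Pi$ is then of the required form, because $\zeta=e^{4.15}e^{-5(1-s)}$.

It remains to remove any atom at zero and to supply the missing mass. For every $t_0$, the vectors $(t^ke^{-t(1-s_0)})_{0\le k<m}$ with $t\ge t_0$ generate $\mathbb C^m$ as a convex cone. Otherwise some nonzero polynomial $Q$ would satisfy $\Re(Q(t)e^{it\Im s_0})\ge0$ for all $t\ge t_0$, which is impossible because $\arg Q(t)$ converges.

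We may therefore shift $\nu$ to the right by a small $\epsilon$, and restore the zero at $s_0$ by adding finitely many atoms in $[1,\infty)$ of total mass $O(\epsilon)$. The cone property also gives a finitely supported probability measure on $[t_0,\infty)$ whose transform vanishes to order at least $m$ at $s_0$. Add the multiple of this measure which makes the total mass one. For large $t_0$ the queue is stable.
\end{proof}

By (\ref{prod}), the stationary waiting time in $GI/E_b/1$ has Laplace transform $\prod_j(1-r_j)(1+w)/(1-r_j+w)$. So its tail is a linear combination of (possibly complex) exponentials for every stable input if and only if $b\le9$.

We next show that the multiplicities in Theorem \ref{cont}(b) are close to the largest possible.

\begin{theorem}\label{mult}
Let $m_b$ be the largest multiplicity of a root over all stable $GI/E_b/1$ queues. Then
\[
\Big\lfloor\frac{b-7}{10}\Big\rfloor\le m_b\le\frac b{9.8}+O(\log b)\qquad(b\to\infty).
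\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{cont}(b). For the upper bound, let $r_j$ have multiplicity $m\ge\max\{2,b/10\}$, and let $r$ be the positive root. The function $L(w)=r^{-b}K(r(1-w))$ is the Laplace transform of a random variable $T\ge0$, and $ET\le b$ by (\ref{gap}). Put $w_0=1-r_j/r=x+iy_0$. Since $r$ is simple and $|r_j|\le r$, we have $0<x\le2$ and $|y_0|\le1$. The function $L(w)(1-w)^{-b}$ takes the value one at $w_0$ with multiplicity $m$. Its derivative is
\begin{equation}\label{der}
\frac{w\,V(w)}{(1-w)^{b+1}},\qquad\text{where}\quad V(w)=\frac{bL(w)+(1-w)L'(w)}w .
\end{equation}
Thus $V$ has a zero of order $m-1$ at $w_0$, and $V(\epsilon)\le b/\epsilon$ for $0<\epsilon\le1$.

The key observation is that $V$ is the Laplace transform of a positive measure. Indeed,
\[
V(w)=E[Te^{-wT}]+\int_0^\infty e^{-wt}\,E[(b-T)\mathbf 1_{\{T\le t\}}]\,dt .
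\]
The expectation under the integral is nonnegative for $t\le b$, and is at least $b-ET\ge0$ for $t>b$. (The same positivity underlies the zero-bias transformation \cite{GR}.) In particular $w_0$ is not real, and we may assume $y_0>0$.

We need a lower bound for $x$. Obrechkoff's inequality \cite{Ob}, see also \cite{BE}, says that a polynomial of degree $n$ with nonnegative coefficients has at most $2\theta n/\pi$ nonzero zeros in $|\arg s|\le\theta$, for $0\le\theta\le\pi/2$. It applies to
\[
\frac{P(rs)}{s-1}=\sum_{k=1}^bh_kr^{b-k}\,\frac{s^b-s^{b-k}}{s-1},
\]
which has $m$-fold zeros at $r_j/r$ and its conjugate. Since $m\ge b/10$, we obtain $|\arg r_j|\ge\pi/10$. Hence $x\ge1-\cos(\pi/10)>1/21$.

Apply Lemmas \ref{schwarz} and \ref{numer} to $V(\epsilon+\cdot)/V(\epsilon)$ with $\epsilon=x/b$. For $y\ge y_0$ and $\kappa=x/y$ they give
\[
|V(x+iy)|\le21b^2\big(1+(1-1/b)^2\kappa^2\big)^{-4.9(m-1)}\le Cb^2(1+\kappa^2)^{-4.9(m-1)},
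\]
where $C$ is an absolute constant because $m\le b$.

Let $\Delta=9.8(m-1)-b-1$. We may assume $\Delta>0$. Integrate (\ref{der}) along the segment from $w_0$ to $x+2i$. At the upper end, $|L(w)(1-w)^{-b}|\le1/2$. On the segment, $|w|\le3$ and $\kappa\ge1/42$. Using (\ref{dist}) we get
\[
\tfrac12\le6Cb^2\,(1+42^{-2})^{-\Delta/2}.
\]
Hence $\Delta=O(\log b)$, as required.
\end{proof}

\section{Numerical Results}\label{num}

We give two illustrations, neither of which is used in the proofs.

The first is exact. Take constant batch size $b=3$, $\mu=0.9$, unit capacity and
\[
A(z)=\frac{45z+z^2+40z^3+400z^4}{486},\qquad\rho=\frac{540}{589}.
\]
The roots are $17/27$, $-1/6$ and $-1/6$. From (\ref{prod}),
\[
p_n^-=\frac{245}{486\cdot1849}\Big\{1156\Big(\frac{17}{27}\Big)^n+(693+387n)\Big(-\frac16\Big)^n\Big\},\qquad n\ge0 .
\]
The first values are $p_0^-=0.504115$, $p_1^-=0.149367$, $p_2^-=0.136056$ and $p_3^-=0.076329$. No choice of constants in (\ref{geo}) reproduces this distribution.

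The second shows what happens at the threshold $b=10$ in continuous time, with unit capacity. For simplicity we allow simultaneous batches, and take $K(s)=p+(1-p)e^{-t(1-s)}$. Solving the equations for a double root numerically gives
\[
t\approx11.37,\qquad p\approx6.5\times10^{-5},\qquad\rho\approx0.88,\qquad s_0\approx0.162\pm0.313\,i .
\]
This queue differs from a $D/E_{10}/1$ queue in about one inter-arrival time out of fifteen thousand.

\section{Conclusion}\label{concl}

For stable queues with constant batch size, the geometric representation of \cite{GBM} holds for every input if and only if $b\le9$, both in continuous time and in discrete time with $\mu\le1/6$. In that range the roots are given by a convergent series for all inter-arrival and capacity distributions. For larger batches, the multiplicity of a root can grow in proportion to $b$.

Two points remain open. In discrete time we have not decided the cases with $4\le b\le9$ in which $\mu>1/2$ or $b>10-6\mu$. For $GI/E_b/1$ we have shown that all limit points of $m_b/b$ lie in $[1/10,\,1/9.8]$, but not that the limit exists.

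\begin{thebibliography}{99}
\bibitem{AZ} I.~J.~B.~F. Adan and Y.~Q. Zhao. Analyzing $GI/E_r/1$ queues. \emph{Operations Research Letters}, 19:183--190, 1996.
\bibitem{BGc} F.~P. Barbhuiya and U.~C. Gupta. A difference equation approach for analysing a batch service queue with the batch renewal arrival process. \emph{Journal of Difference Equations and Applications}, 25, 2019.
\bibitem{BGd} F.~P. Barbhuiya and U.~C. Gupta. Discrete-time queue with batch renewal input and random serving capacity rule: $GI^X/Geo^Y/1$. \emph{Queueing Systems}, 91, 2019.
\bibitem{BE} W.~Bergweiler and A.~Eremenko. Distribution of zeros of polynomials with positive coefficients. arXiv:1409.4640.
\bibitem{CHM} M.~L. Chaudhry, C.~M. Harris and W.~G. Marchal. Robustness of rootfinding in single-server queueing models. \emph{ORSA Journal on Computing}, 2:273--286, 1990.
\bibitem{EF} A.~Eremenko and A.~Fryntov. Remarks on the Obrechkoff inequality. arXiv:1409.4849.
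\bibitem{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.
\bibitem{GR} L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7:935--952, 1997.
\bibitem{GBM} U.~C. Gupta, F.~P. Barbhuiya and A.~Maity. A discrete-time $GI^X/Geo^Y/1$ queue with early arrival system. arXiv:1904.10192, 2019.
\bibitem{JvL} A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. Analytic computation schemes for the discrete-time bulk service queue. \emph{Queueing Systems}, 50:141--163, 2005.
\bibitem{LL} H.~Luh and H.-Y. Liu. A note on simple eigenvalues of matrix polynomials in queueing models with Erlang distributions. \emph{Journal of Applied Mathematics and Computing}, 21:57--67, 2006.
\bibitem{Ob} N.~Obrechkoff. Sur un probl\`eme de Laguerre. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 177:102--104, 1923.
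\end{thebibliography}

\end{document}
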